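\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\plmin}{\pi_t^{lmin}}

\title{A Short Proof of the PAC-Bayes-kl Inequality\\
for Martingales and Multiarmed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the PAC-Bayes-kl bound of Seldin, Laviolette,
Shawe-Taylor, Peters, and Auer for importance-weighted rewards, with the original
constants. The required exponential moment is bounded by writing ``arithmetic mean
$\geq$ geometric mean $\geq$ minimum'' and integrating a $t$-th power. This takes
the place of both the comparison with independent Bernoulli variables and the method
of types. The same inequality shows that the bound remains true when the lower bound
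on the sampling probabilities depends on the data, a case that the original argument
does not cover. We also derive the accompanying regret bound without auxiliary lemmas.
\end{abstract}

\section{Introduction}

The PAC-Bayes-kl inequality \citep{See02,Mau04} compares the empirical and the
expected performance of all randomized predictors at once. \citet{SLS11} carried it
over from independent samples to multiarmed bandits, where the sampling distribution
changes in response to past rewards. Their theorem is the subject of this paper. All
of its difficulty lies in one estimate: if $X_1,\dots,X_t\in[0,1]$ have the same
conditional mean $p$ and their average is $x$, then $\E e^{t\,kl(x\|p)}\leq t+1$.
We know of two earlier approaches to this estimate.

\citet{SLS11,SLC12}, following \citet{Mau04}, reduce it to the Bernoulli case. They
expand a point of $[0,1]^t$ over the $2^t$ vertices of the cube and show by induction
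that independent Bernoulli variables maximize the expectation of every convex
function. They then evaluate the Bernoulli moment by the method of types.

The second approach is betting. \citet{OJ21} show that the wealth of the best constant
bet against the mean $p$ is at least $e^{t\,kl(x\|p)}$. They relate this wealth to a
martingale through the regret analysis of the universal portfolio \citep{CO96}.
\citet{JJKO23} derive PAC-Bayesian bounds for independent samples in this way, and
\citet{CWR23} place these bounds in a general martingale framework.

Our proof grew out of the second approach, but it needs neither an optimal bet nor a
regret theorem. We bound the wealth of \emph{every} constant bet from below by
$e^{t\,kl(x\|p)}$ times the $t$-th power of a piecewise linear function, and we
integrate. The ingredients have precedents. Uniform mixtures of constant bets were
used for testing by \citet{Hen18}, and we parametrize the bets as \citet{RB22} do.
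Our first inequality is the Jensen step in Proposition~1 of \citet{OJ21}. The second
one and the integration are a two-asset form of the shrinking argument that
\citet{BK99} devised for portfolios. Our contribution is to join these steps into a
direct proof of the theorem.

Section~\ref{sec:main} states the results and compares the proofs.
Sections~\ref{sec:lemma} and~\ref{sec:pb} contain the entire proof of the main theorem.
Section~\ref{sec:random} treats data-dependent lower bounds on the sampling
probabilities, Section~\ref{sec:regret} proves the regret bound, and
Section~\ref{sec:disc} discusses the scope of the argument.

\section{Main Results}
\label{sec:main}

We write $KL(\rho\|\mu)$ for relative entropy and
$kl(x\|p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$ for its binary version, with the usual
conventions at $0$ and $1$. Everything rests on the following lemma.

\begin{lemma}
\label{lem:main}
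Let $X_1,\dots,X_t\in[0,1]$ have average $x$, and let $0<p<1$. Then
\begin{equation}
\label{eq:path}
e^{t\,kl(x\|p)}\leq(t+1)\int_0^1M(q)\,dq,
\qquad\text{where}\quad
M(q)=\prod_{\tau=1}^t\left(X_\tau\frac qp+(1-X_\tau)\frac{1-q}{1-p}\right).
\end{equation}
If the $X_\tau$ are random and each has conditional mean $p\in[0,1]$ given the past,
then $\E e^{t\,kl(x\|p)}\leq t+1$.
\end{lemma}

We use the bandit notation of \citet{SLS11}. There are $K$ actions. In round $t$ an
action $A_t$ is drawn from a distribution $\pi_t$, which gives positive probability to
every action and is a function of the history
$\T_{t-1}=(A_1,R_1,\dots,A_{t-1},R_{t-1})$. Given $\T_{t-1}$ and $A_t=a$, the reward
$R_t\in[0,1]$ has mean $R(a)$. Put
\[
R_t^a=\frac{\mathbf 1\{A_t=a\}\,R_t}{\pi_t(a)},
\qquad
\hat R_t(a)=\frac1t\sum_{\tau=1}^tR_\tau^a,
\]
so that
\begin{equation}
\label{eq:iw}
0\leq R_t^a\leq\frac1{\pi_t(a)}
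\qquad\text{and}\qquad
\E[R_t^a\mid\T_{t-1}]=R(a).
\end{equation}
The averages of $R(a)$ and $\hat R_t(a)$ under a distribution $\rho$ on the actions are
denoted by $R(\rho)$ and $\hat R_t(\rho)$. Throughout, $\delta\in(0,1)$.

\subsection{The PAC-Bayes-kl Inequality}

The main theorem is the one in Section~2.1 of \citet{SLS11}.

\begin{theorem}
\label{thm:main}
For each $t\geq1$, let $\mu_t$ be a distribution on the actions that is independent of
$\T_t$, and let $\plmin>0$ be a number satisfying
\begin{equation}
\label{eq:lmin}
\plmin\leq\min_{a,\ 1\leq\tau\leq t}\pi_\tau(a).
\end{equation}
With probability greater than $1-\delta$, for all $t\geq1$ and all distributions
$\rho_t$ on the actions,
\begin{equation}
\label{eq:main}
kl\bigl(\plmin\hat R_t(\rho_t)\,\big\|\,\plmin R(\rho_t)\bigr)
\leq\frac{KL(\rho_t\|\mu_t)+3\ln(t+1)-\ln\delta}{t}.
\end{equation}
\end{theorem}

\subsection{Data-Dependent Lower Bounds on the Sampling Probabilities}

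The right side of \eqref{eq:lmin} is in general random. The original proof needs
$\plmin$ to be fixed in advance, since otherwise the variables $\plmin R_\tau^a$ need
not have a constant conditional mean. The original statement does not spell out this
restriction, so we also prove it under the broader reading. We are not aware of an
earlier proof of this case.

\begin{theorem}
\label{thm:random}
Theorem~\ref{thm:main} remains true, with the same constants, if $\plmin$ is any
positive random variable satisfying \eqref{eq:lmin}, for example the observed minimum.
\end{theorem}

\subsection{Comparison with Earlier Proofs}

The passage from the moment estimate to Theorem~\ref{thm:main} is the standard one
(Markov's inequality, convexity of $kl$, and a change of measure). The saving is in the
estimate itself.

The Bernoulli approach requires a comparison lemma, convexity of $e^{t\,kl(\cdot\|p)}$,
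and a bound on a binomial sum. The comparison lemma can be shortened by the familiar
device of rounding each $X_\tau$ randomly to $0$ or $1$, but one must then identify the
joint law of the rounded variables, and the other two steps remain. The betting
approach requires the best bet in hindsight and the regret of the universal portfolio.
In fact \eqref{eq:path} can be deduced from Proposition~1 of \citet{OJ21} and the regret
bound $\ln(t+1)$ of \citet{CO96}, whose proof expands the wealth over all binary
sequences and evaluates beta integrals.

The proof below uses only the weighted AM--GM inequality and
$\int_0^1u^t\,du=1/(t+1)$. Dependence between the variables enters in a single
sentence: a product of nonnegative factors with conditional mean one has mean one.

\subsection{Regret Bound for Multiarmed Bandits}

Theorem~\ref{thm:main} yields the regret bound in Section~2.4 of \citet{SLS11}.

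\begin{theorem}
\label{thm:regret}
Let $K\geq2$, $\gamma_t=(Kt)^{1/4}$, and $\varepsilon_t=(Kt)^{-1/4}$. Play uniformly in
rounds $t<K^3$, and for $t\geq K^3-1$ set
\[
\pi_{t+1}(a)=(1-K\varepsilon_{t+1})\rho_t^{exp}(a)+\varepsilon_{t+1},
\qquad
\rho_t^{exp}(a)\propto e^{\gamma_t\hat R_t(a)}.
\]
Let $a^*$ be a best action and $L_t=3\ln(t+1)-\ln\delta$. With probability greater than
$1-\delta$, for all $t\geq K^3$,
\[
R(a^*)-R(\pi_{t+1})\leq\frac{K^{3/4}}{(t+1)^{1/4}}
\left(2.5+\sqrt{\frac{\ln K+L_t}{2K}}+\sqrt{\frac{L_t}{2K}}\right).
\]
Consequently the total regret is $O(K^{3/4}t^{3/4})$ up to logarithmic factors.
\end{theorem}

\section{Proof of Lemma \ref{lem:main}}
\label{sec:lemma}

\begin{proof}
For $0<q<1$, each factor of $M(q)$ is an arithmetic mean with weights $X_\tau$ and
$1-X_\tau$. An arithmetic mean is at least the geometric mean, and a geometric mean is
at least the minimum. Hence
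\begin{align*}
M(q)\geq\left(\frac qp\right)^{tx}\left(\frac{1-q}{1-p}\right)^{t(1-x)}
&=e^{t\,kl(x\|p)}\left[\left(\frac qx\right)^{x}\left(\frac{1-q}{1-x}\right)^{1-x}\right]^t\\
&\geq e^{t\,kl(x\|p)}\min\left\{\frac qx,\frac{1-q}{1-x}\right\}^t,
\end{align*}
where a ratio with zero denominator is omitted. The minimum rises linearly from $0$ to
$1$ on $[0,x]$ and falls linearly to $0$ on $[x,1]$. Its $t$-th power therefore has
integral $\frac{x}{t+1}+\frac{1-x}{t+1}=\frac1{t+1}$, which proves \eqref{eq:path}.

In the random case each factor of $M(q)$ is nonnegative and has conditional mean
$q+(1-q)=1$, so $\E M(q)=1$. Taking expectations in \eqref{eq:path} gives the second
claim. If $p\in\{0,1\}$, then $x=p$ almost surely and the claim is trivial.
\end{proof}

\section{Proof of Theorem \ref{thm:main} (The PAC-Bayes-kl Inequality)}
\label{sec:pb}

\begin{proof}
Define
\[
Z_t(a)=t\,kl\bigl(\plmin\hat R_t(a)\,\big\|\,\plmin R(a)\bigr),
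\qquad
W_t=\sum_a\mu_t(a)e^{Z_t(a)}.
\]
By \eqref{eq:iw} and \eqref{eq:lmin}, the variables $\plmin R_\tau^a$, $\tau\leq t$, lie
in $[0,1]$ and have conditional mean $\plmin R(a)$. Lemma~\ref{lem:main} and the
independence of $\mu_t$ from $\T_t$ give $\E W_t\leq t+1$. By Markov's inequality,
\begin{equation}
\label{eq:markov}
\Pr\left\{\exists t:\ W_t>\frac{(t+1)^3}{\delta}\right\}
\leq\delta\sum_{t\geq1}\frac{\E W_t}{(t+1)^3}
\leq\delta\sum_{t\geq1}\frac1{(t+1)^2}<\delta.
\end{equation}
For every $\rho_t$ with $KL(\rho_t\|\mu_t)<\infty$, joint convexity of $kl$ and then
concavity of $\ln$ give
\begin{align*}
t\,kl\bigl(\plmin\hat R_t(\rho_t)\,\big\|\,\plmin R(\rho_t)\bigr)-KL(\rho_t\|\mu_t)
\leq\sum_{a:\,\rho_t(a)>0}\rho_t(a)\ln\frac{\mu_t(a)e^{Z_t(a)}}{\rho_t(a)}
\leq\ln W_t.
\end{align*}
Outside the event in \eqref{eq:markov}, this implies \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:random} (Data-Dependent Lower Bounds)}
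\label{sec:random}

Inequality \eqref{eq:path} holds on every sample path, so it may be used with a random
$p$. A change of variable removes $p$ from the integrand.

\begin{proof}
Convexity and $kl(0\|0)=0$ give $kl(sx\|sp)\leq s\,kl(x\|p)$ for $s\in[0,1]$. We may
therefore assume equality in \eqref{eq:lmin}. If $K=1$ or $t=1$, this minimum is not
random, and $\E W_t\leq t+1$ as before. In the remaining cases we claim that
\begin{equation}
\label{eq:claim}
\E e^{Z_t(a)}\leq(1+\ln2)(t+1).
\end{equation}
This suffices. The first sum in \eqref{eq:markov} is then at most
$\frac14+(1+\ln2)\sum_{n\geq3}n^{-2}<0.25+1.7\cdot0.4<1$, and the rest of
Section~\ref{sec:pb} is unchanged.

If $R(a)=0$, then $Z_t(a)=0$ almost surely. Otherwise put $Y_\tau=R_\tau^a/R(a)$ and
$p=\plmin R(a)$. Since $K\geq2$, we have $0<p\leq\frac12$. Apply \eqref{eq:path} to
$X_\tau=pY_\tau\in[0,1]$ and substitute $u=(1-q)/(1-p)$:
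\begin{equation}
\label{eq:u}
e^{Z_t(a)}\leq(t+1)(1-p)\int_0^{1/(1-p)}\prod_{\tau=1}^t\bigl(u+(1-u)Y_\tau\bigr)\,du.
\end{equation}
Let $p_\tau=\pi_\tau(a)R(a)$, which is determined by $\T_{\tau-1}$. For $u\geq0$ define
\[
N(u)=\prod_{\tau=1}^t\mathbf 1\{u(1-p_\tau)\leq1\}\,\bigl(u+(1-u)Y_\tau\bigr).
\]
By \eqref{eq:iw}, $Y_\tau$ lies in $[0,1/p_\tau]$ and has conditional mean $1$. Each
factor of $N(u)$ is affine in $Y_\tau$ and nonnegative at both ends of this interval.
So each factor is nonnegative, with conditional mean at most $1$, and $\E N(u)\leq1$.

On the range of integration in \eqref{eq:u}, all the indicators equal $1$ because
$p_\tau\geq p$. On this range we also have $u\leq2$ and $1-p\leq\min\{1,1/u\}$. Hence
\[
e^{Z_t(a)}\leq(t+1)\int_0^2\min\{1,1/u\}\,N(u)\,du,
\]
and taking expectations proves \eqref{eq:claim}.
\end{proof}

\section{Proof of Theorem \ref{thm:regret} (The Regret Bound)}
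\label{sec:regret}

We keep the four-term decomposition of the regret used by \citet{SLS11}, but replace
their distribution-dependent prior by the uniform one. The entropy of $\rho_t^{exp}$
then offsets its divergence from the prior.

\begin{proof}
Apply Theorem~\ref{thm:main} with the uniform prior $\mu$ and
$\plmin=\min\{1/K,\varepsilon_t\}$. Fix $t\geq K^3$, so that $\plmin=\varepsilon_t$, and
write $B_t=K\varepsilon_t=K^{3/4}t^{-1/4}$. Pinsker's inequality $kl(x\|p)\geq2(x-p)^2$
turns \eqref{eq:main} into
\begin{equation}
\label{eq:pinsker}
|R(\rho)-\hat R_t(\rho)|\leq B_t\sqrt{\frac{KL(\rho\|\mu)+L_t}{2K}}
\qquad\text{for all }\rho.
\end{equation}
Now take $\rho=\rho_t^{exp}$ and $D=KL(\rho\|\mu)$. The definitions of $\rho$ and
$\pi_{t+1}$ give
\begin{align*}
\hat R_t(a^*)-\hat R_t(\rho)
&=\frac1{\gamma_t}\Bigl(\ln\rho(a^*)-\sum_a\rho(a)\ln\rho(a)\Bigr)
\leq B_t\,\frac{\ln K-D}{K},\\
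R(\rho)-R(\pi_{t+1})&=B_{t+1}\bigl(R(\rho)-R(\mu)\bigr)\leq B_{t+1}.
\end{align*}
Add these two bounds to \eqref{eq:pinsker} for $\rho$ and for the point mass at $a^*$.
With $s=\sqrt{(\ln K+L_t)/(2K)}+\sqrt{L_t/(2K)}$, we get
\[
R(a^*)-R(\pi_{t+1})
\leq B_t\left(s+\sqrt{\frac D{2K}}-\frac DK+\frac{\ln K}K\right)+B_{t+1}
\leq B_t\left(s+\tfrac12\right)+B_{t+1}.
\]
Here we used $\sqrt{D+L_t}\leq\sqrt D+\sqrt{L_t}$, then $\sqrt{y/2}-y\leq1/8$ and
$(\ln K)/K\leq1/e$.

The desired bound is $B_{t+1}(s+2.5)$. We may assume that it is below $1$, since the
regret of a round is at most $1$. From $B_t\leq(1+\frac1{4t})B_{t+1}$ we then obtain
$(B_t-B_{t+1})(s+\frac12)\leq\frac1{4t}\leq B_{t+1}$, and the bound follows. For the
total regret, sum over the rounds and note that the initial ones contribute at most
$\min\{t,K^3\}\leq K^{3/4}t^{3/4}$.
\end{proof}

\section{Discussion}
\label{sec:disc}

Sections~\ref{sec:lemma} and~\ref{sec:pb} do not rely on the number of actions being
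finite. With sums over actions replaced by integrals, they also prove the PAC-Bayes-kl
inequality of \citet{SLC12} for arbitrary measurable families of $[0,1]$-valued
sequences with constant conditional means.

The longer proofs have by-products that ours lacks. The Bernoulli reduction applies to
every convex function, and both earlier approaches can lower $t+1$ to a multiple of
$\sqrt t$ at the cost of further estimates. Theorem~\ref{thm:main} needs neither
refinement. We have not treated the alternative bound of \citet{SLS11} based on the
Hoeffding--Azuma inequality, which is a separate result and is not needed for the regret
bound.

\end{document}
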